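\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib,parskip,amsmath,amssymb,amsthm,mathtools,bm}
\usepackage{algorithm,algpseudocode}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\Rew}{\mathtt{Rew}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\one}{\bm{1}}
\newcommand{\bmin}{\beta_{\min}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{One Sample per Round Suffices for Online Resource Allocation\\ With General Constraints and Independent Requests}
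\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{online resource allocation} (ORA) with \emph{general constraints}, costs may have either sign. Assuming a positive feasibility margin, Chiefari et al.\ obtain $\widetilde\cO(\sqrt T)$ violation for stochastic and adversarial inputs, and ask what can be achieved under non-stationarity. We consider independent requests with arbitrary unknown distributions, bounded rewards and costs, and a void action. Given \emph{one sample} of each round, our algorithm collects a $1-\epsilon$ fraction of the dynamic optimum in expectation, with violation $\cO(\kappa\log(MT/\delta)/\epsilon)$ with probability $1-\delta$. Here $M$ is the number of constraints and $\kappa\in[1,\sqrt M]$ is a known bound on the Euclidean norm of the costs. No feasibility margin is needed. Budget constraints, if present, are met exactly, at an additive loss of the order of the violation bound divided by the smallest per-round budget.

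The main ingredient is a best-of-both-worlds algorithm that uses no samples. At constant confidence its violation is $\cO(\kappa\log(2M)/\epsilon)$, \emph{independently of $T$}. Up to additive terms that are also independent of $T$, its ratio is $1-\epsilon$ on i.i.d.\ or randomly ordered inputs and $\rho/(1+\rho)$ against an oblivious adversary with margin $\rho$. For small $\epsilon$ and long horizons, this violation is optimal up to a constant factor when $\kappa=\sqrt2$ and $M$ is large, and up to a factor $\cO(\log M)$ for costs in the cube.
\end{abstract}

\section{Introduction}

In \emph{online resource allocation} (ORA), an agent sees a sequence of requests and answers each one irrevocably, subject to constraints that couple all rounds. The case of \emph{budget constraints} is well understood. With $n$ resources and randomly ordered requests, budgets of order $\log n/\epsilon^2$ are necessary and sufficient for a ratio of $1-\epsilon$, whatever the horizon \citep{AWY,KRTV}. If the request distribution changes arbitrarily over time, one sample per round still gives a ratio of $1-\epsilon$ for large budgets \citep{GSW}.

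Return-on-Investment, fairness and flow-balance requirements have costs of both signs, and doing nothing earns no slack in them. \citet{CSCM} analyze dual gradient descent under such \emph{general constraints}. With $M$ constraints and Slater's parameter $\rho>0$, they prove violation $\widetilde\cO(M^2\sqrt T/\rho)$, regret $\widetilde\cO(\sqrt T)$ on i.i.d.\ inputs, and ratio $\rho/(1+\rho)$ on adversarial ones. They identify \emph{cross-constraint compensation} as the main obstacle, and leave non-stationary inputs open.

This leaves general constraints well behind budgets. The violation grows polynomially with $T$. The bound is vacuous for equality constraints, where $\rho=0$. Finally, under non-stationarity the guaranteed ratio vanishes with $\rho$. We show that all three limitations can be removed, the last one by giving the agent one sample per round.

\subsection{Original Contributions}

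Our bounds involve the \emph{width} $\kappa$ of the cost vectors (Definition~\ref{def:width}). Any bound $\kappa\ge1$ on their Euclidean norm is admissible. Thus $\kappa=\sqrt M$ always works, and $\kappa=\sqrt s$ works if each action affects at most $s$ constraints. In this summary we take the confidence level to be constant. We also omit an additive loss in reward of the order of the violation bound divided by the smallest per-round budget, which is absent if there are no budgets.

\begin{itemize}[leftmargin=0.5cm]
\item \textbf{Arbitrary non-stationarity} (Theorem~\ref{thm:ns}). For independent requests and one sample per round, we obtain ratio $1-\epsilon$ against the dynamic optimum with violation $\cO(\kappa\log(2MT)/\epsilon)$. Some advance information is necessary: without it, a single change of distribution limits the ratio to $\cO(\rho)$ (Example~\ref{ex:switch}).
\item \textbf{Best of both worlds without dependence on $T$} (Theorem~\ref{thm:bobw}). Without samples, one algorithm has violation $\cO(\kappa\log(2M)/\epsilon)$ on every fixed input sequence. Its ratio is $1-\epsilon$ on i.i.d.\ and randomly ordered inputs. Against an oblivious adversary, its $\alpha$-regret for $\alpha=\rho/(1+\rho)$ is $\cO(\kappa\log(2M)/\epsilon)$.
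\item \textbf{Lower bounds} (Theorem~\ref{thm:lb}). For small $\epsilon$ and large $M$ and $T$, a ratio of $1-\epsilon$ on i.i.d.\ inputs forces violation $\Omega(\log M/\epsilon)$ when $\kappa=\sqrt2$, and $\Omega(\sqrt M/\epsilon)$ for costs in the cube. For every finite symmetric family of cost vectors with two-sided constraints, the optimal violation is its hereditary discrepancy divided by $\epsilon$, up to factors polylogarithmic in $M$.
\end{itemize}

Neither algorithm needs a feasibility margin, and both satisfy the budgets surely. A constant $\epsilon$ gives violation that is at most logarithmic in $T$. Taking $\epsilon\approx\sqrt{\kappa/T}$ instead gives regret and violation $\widetilde\cO(M^{1/4}\sqrt T)$ for constant per-round budgets.

Our algorithms re-solve a linear program and then cancel the fluctuations of the cost by withholding a small fraction of the proposed actions. There are two new components. The first is a Markov chain that does this for any mean-zero step distribution and remains stationary when the program is re-solved (Lemmas~\ref{lem:step} and~\ref{lem:resolve}). The second transfers a randomly ordered run on the samples to the real sequence, with an error that is only logarithmic in $T$ (Lemma~\ref{lem:track}).

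\subsection{Related Works}

For budgets, \citet{BLM} give best-of-both-worlds guarantees, and \citet{CSM} treat replenishable budgets. Re-solving the program on all requests seen so far, including the current one, is the idea of \citet{KRTV}, and we use it. Costs of both signs are allowed by \citet{AD} and \citet{LSY}, with violation $\widetilde\cO(\sqrt T)$. \citet{GM} handle packing and covering constraints under a stability assumption, and \citet{FPW} handle a Return-on-Spend constraint. In online convex optimization, $\widetilde\cO(\sqrt T)$ bounds without Slater's condition are due to \citet{SV24} and \citet{YLL}.

Allocation from one or a few samples is studied by \citet{BKMSW}, \citet{GSW}, \citet{FJW}, \citet{XSGYJ} and \citet{FSW}. In their allocation problems the capacities are positive, so doing nothing is strictly feasible. Using a random-order algorithm to obtain a single-sample one goes back to \citet{AKW}. In our setting the sample and the real sequence differ in cost by about $\sqrt T$, and there is no slack to absorb the difference.

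Our tools come from online discrepancy. \citet{DFGR} reduce discrepancy by discarding samples. \citet{SmV} use a Metropolis chain to confine a walk with \emph{symmetric} steps, and \citet{LSS} use chains with a Gaussian stationary law for signing. Our balancing step builds on this stationarity idea, but our steps are neither symmetric nor independent. Our linear feedback is a fractional form of the self-balancing walk of \citet{ALS}. For rounding we combine the signing algorithm of \citet{KRR}, made efficient by \citet{AA}, with the halving argument of \citet{LSV}. The width was related to hereditary discrepancy by \citet{NT}.

\section{Preliminaries}

We use the model of \citet{CSCM}. In round $t\in[T]$ the agent observes a request $\gamma_t=(f_t,\bm g_t,\bm h_t)$ and then picks $x_t\in\mathcal X$. The reward is $f_t:\mathcal X\to[0,1]$, the general costs are $\bm g_t:\mathcal X\to[-1,1]^m$, and the resource consumption is $\bm h_t:\mathcal X\to[0,1]^n$. A \emph{void action} $\varnothing$ has zero reward, cost and consumption. The budgets $\sum_t h_{t,j}(x_t)\le\beta_jT$, with $\beta_j\in(0,1]$, must hold surely. We write $\bmin=\min_j\beta_j$, with the convention $1/\bmin=0$ if $n=0$. Performance is measured by
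\[
\Rew:=\sum_{t\in[T]}f_t(x_t),\qquad V_T:=\max_{i\in[m]}\sum_{t\in[T]}g_{t,i}(x_t).
\]

Let $M=m+n$, $\bm a_t=(\bm g_t,\bm h_t)$ and $\bm b=(\bm 0,\bm\beta)$. We write $f_\gamma$ and $\bm a_\gamma$ for the functions of a generic request $\gamma$. The dynamic optimum $\OPT$ is the largest reward of an action sequence with $\sum_t\bm a_t(x_t)\le T\bm b$. A \emph{mixed action} is a finitely supported distribution on $\mathcal X$, and functions extend to mixed actions by linearity. Let $\LP\ge\OPT$ be the optimum over sequences of mixed actions. Our guarantees hold against $\LP$, and our lower bounds against $\OPT$.

We assume that each set $\{(f_\gamma(x),\bm a_\gamma(x)):x\in\mathcal X\}$ is compact and that ties are broken by a fixed measurable rule.

\subsection{Stochastic and Adversarial Settings}

In the \emph{stochastic} setting, the requests are a uniformly random ordering of an unknown multiset, which may itself be random. This includes i.i.d.\ requests.

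In the \emph{adversarial} setting, the sequence is arbitrary and fixed before the agent draws its coins. The Slater's parameter $\rho\ge0$ is the largest number such that every round has an action $x$ with $\bm a_t(x)-\bm b\le-\rho\one$. It is unknown to the agent. For $\alpha=\rho/(1+\rho)$, the $\alpha$-regret is $\alpha\OPT-\Rew$.

\subsection{Non-Stationary Setting}

In the \emph{non-stationary} setting, $\gamma_t\sim\mathcal P_t$ independently, for arbitrary unknown distributions $\mathcal P_1,\dots,\mathcal P_T$ fixed in advance. Before the first round, the agent receives an independent copy $(\gamma'_1,\dots,\gamma'_T)$ of the sequence. We take $T$ even, appending a request with zero reward and cost if necessary and leaving the total budgets unchanged.

A bound on the number of distribution changes cannot replace the sample. The following example is in the spirit of \citet{MTY}.

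\begin{example}\label{ex:switch}
Let $m=1$, $n=0$ and $\rho\in(0,1)$. An action with reward $0$ and cost $-\rho$ is always available. The first $T/2$ rounds also offer reward $1$ at cost $1$. The remaining rounds either all offer reward $0$ at cost $-1$, or offer nothing more. In the second case $V_T\ge\Rew-\rho(T-\Rew)$, so sublinear expected violation forces $\E\Rew\le\alpha T+o(T)$. The expected reward is the same in the first case, where $\OPT=T/2$. The ratio is therefore at most $2\alpha+o(1)$.
\end{example}

\subsection{Width and Extended Costs}

\begin{definition}[Width]\label{def:width}
The costs have width $\kappa\ge1$ if the agent knows an invertible $F\in\R^{M\times M}$, with rows of Euclidean norm at most $\kappa$, such that $\|F^{-1}\bm a_\gamma(x)\|_2\le1$ for every possible $\gamma$ and $x$.
\end{definition}

If $\|\bm a_\gamma(x)\|_2\le\kappa$, one can take $F=\kappa I$. For a finite set $\mathcal V\subset\R^r$, let $\kappa(\mathcal V)$ be the infimum of the largest row norm of an invertible $F$ with $\|F^{-1}v\|_2\le1$ on $\mathcal V$. The hereditary discrepancy of $\mathcal V$ lies between $\Omega(\kappa(\mathcal V)/\log 2r)$ and $\cO(\kappa(\mathcal V)\sqrt{\log 2r})$ \citep{NT}.

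We treat adversarial robustness as one more constraint. Let
\[
\ell(\gamma):=\max\{f_\gamma(\xi):\ \xi\text{ mixed},\ \bm a_\gamma(\xi)\le\bm b\},
\]
and let $\xi^\circ(\gamma)$ be a maximizer. With $d=M+1$, define the \emph{extended cost}
\[
\bm c(\gamma,x):=\big(\bm a_\gamma(x)-\bm b,\ \ell(\gamma)-f_\gamma(x)\big)\in\R^d .
\]
Then $\bm c(\gamma,\xi^\circ(\gamma))\le\bm0$. Let $A=3\,\mathrm{diag}(F,1)$, whose rows have norm at most $3\kappa$, and let $\mathcal E=\{Au:\|u\|_2\le1\}$. The difference of any two extended costs lies in $\mathcal E\cap[-2,2]^d$.

For a finitely supported distribution $P$ on requests and $\tau\ge0$, define
\[
\val(P,\tau):=\max\big\{\E_\mu f_\gamma(x):\ \E_\mu\bm c(\gamma,x)\le\tau\one\big\},
\]
where $\mu$ ranges over finitely supported laws of $(\gamma,x)$ with first marginal $P$. This value is nonnegative and concave in $P$. Let $\widehat P_t$ be the empirical distribution of $\gamma_1,\dots,\gamma_t$. Then $\val(\widehat P_T,0)=\LP/T$, because $\LP\ge\sum_t\ell(\gamma_t)$ and so an optimal solution satisfies the added constraint.

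\section{Algorithms}\label{sec:alg}

Both algorithms output mixed actions, which are then rounded online. Throughout, we put
\[
W_\epsilon:=21\,\kappa\ln(4d)/\epsilon .
\]

\subsection{Balanced Re-Solving}

The first algorithm maintains auxiliary points in $\R^d$, called \emph{particles}. They are drawn from a density $q_\epsilon$ on $[-W_\epsilon,W_\epsilon]^d$, a truncated Gaussian provided by Lemma~\ref{lem:step}.

\begin{definition}[Balancing step]
Let $q$ be a density, let $\nu$ be a mean-zero distribution on at most $d+1$ points of $\mathcal E$, and set $q^\nu(y):=\min_{v'\in\operatorname{supp}\nu}q(y-v')$. A particle at $X$, when offered $v\in\operatorname{supp}\nu$, \emph{accepts} with probability $q^\nu(X+v)/q(X)$. If it accepts, it draws a fresh $v'\sim\nu$ and moves to $X+v-v'$. Otherwise it stays at $X$.
\end{definition}

We also use the following \emph{splitting} of a finitely supported law $\mu$ of $(\gamma,x)$ with mean extended cost $\bar{\bm c}$. The laws on $\operatorname{supp}\mu$ with mean cost $\bar{\bm c}$ form a polytope defined by $d+1$ equations. Hence $\mu$ is a mixture of \emph{components} that each have mean cost $\bar{\bm c}$ and at most $d+1$ atoms.

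\begin{algorithm}[ht]
\caption{\textsc{Balanced Re-Solving}}\label{alg:1}
\begin{algorithmic}[1]
\Require $T$, $\bm b$, $F$, $\epsilon$
\State Draw $T$ independent particles from $q_\epsilon$
\For{$t=1,\dots,T$}
\State Observe $\gamma_t$ and set $\tau_t\gets W_\epsilon/\sqrt{tT}$
\State Compute an optimizer $\mu_t$ of $\val(\widehat P_t,\tau_t)$, its mean cost $\bar{\bm c}_t$, and a splitting of $\mu_t$\label{line:lp}
\State Draw a component and an action $y_t$ from this mixture, conditioned on the request being $\gamma_t$
\State Let $\nu_t$ be the law of $\bm c-\bar{\bm c}_t$ under that component, and set $v_t\gets\bm c(\gamma_t,y_t)-\bar{\bm c}_t$
\State Offer $v_t$ to every particle, using $q_\epsilon$, $\nu_t$ and independent coins
\State Let $p_t$ be the fraction of particles that accept
\State Output the mixed action $\xi_t$ with weight $p_t$ on $y_t$ and weight $1-p_t$ on $\xi^\circ(\gamma_t)$
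\EndFor
\end{algorithmic}
\end{algorithm}

The choices in Line~\ref{line:lp} depend on the requests only through $\widehat P_t$, and not on their order.

\subsection{Plan Tracking}

In the non-stationary setting, let $K=T/2$ and draw a uniformly random ordering $(i_1,\dots,i_K,j_1,\dots,j_K)$ of $[T]$. Algorithm~\ref{alg:2} trains on the samples of rounds $i_1,\dots,i_K$ and serves the real rounds $j_1,\dots,j_K$. A second copy, with the roles of $i$ and $j$ exchanged, serves the other rounds. We call $k$ the \emph{slot} of round $j_k$, and we write $\mathrm{clip}_{J}$ for projection onto an interval $J$.

\begin{algorithm}[ht]
\caption{\textsc{Plan Tracking}}\label{alg:2}
\begin{algorithmic}[1]
\Require the samples, the ordering, $\bm b$, $F$, $\epsilon$, $\delta$
\State $L\gets\ln(36MT^2/\delta)$, \ $\eta\gets\epsilon^2/(64L)$, \ $D_K\gets\bm0$, \ $H\gets\bm0$
\State Draw in advance all coins of Algorithm~\ref{alg:1} with horizon $T$
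\State Let $\pi_k(\gamma)$ be its $k$-th output on input $\gamma'_{i_1},\dots,\gamma'_{i_{k-1}},\gamma$, and let $\zeta_k(\gamma):=F^{-1}\bm a_\gamma(\pi_k(\gamma))$
\For{$k=K,\dots,1$}\Comment{Offline: build the plan}
\State $z^0_k\gets\zeta_k(\gamma'_{i_k})$, \ $z'_k\gets\zeta_k(\gamma'_{j_k})$
\State $D_{k-1}\gets D_k+(1-2\epsilon-\eta\ip{D_k}{z'_k})\,z'_k-(1-2\epsilon)\,z^0_k$
\State Define $\omega_k(z):=\mathrm{clip}_{[1-3\epsilon,\,1-\epsilon]}(1-2\epsilon-\eta\ip{D_k}{z})$
\EndFor
\For{each real round $t=j_k$, in order of arrival}\Comment{Online: follow the plan}
\State $z_k\gets\zeta_k(\gamma_t)$, \ $w_k\gets\omega_k(z_k)-\eta\ip{H}{z_k}$
\State $H\gets H+w_kz_k-\omega_k(z'_k)\,z'_k$
\State Output the mixed action with weight $\mathrm{clip}_{[1-4\epsilon,\,1]}(w_k)$ on $\pi_k(\gamma_t)$ and the rest on $\varnothing$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Rounding and Budgets}\label{sec:round}

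Lemma~\ref{lem:round} converts each mixed action online into an action $\widehat x_t$ with that distribution. The cumulative cost error at any fixed time is $\cO(\kappa)$-subgaussian in each coordinate. The agent plays $\widehat x_t$ if $\sum_{s\le t}\bm h_s(\widehat x_s)\le T\bm\beta$, and $\varnothing$ otherwise. Thus the budgets always hold.

To make this safeguard rare, let $C$ be a sufficiently large absolute constant and define
\[
U:=C\kappa\Big(\frac{\ln(2M)}{\epsilon}+\sqrt{\ln\tfrac1\delta}\Big),\qquad
U':=\frac{C\kappa}{\epsilon}\ln\frac{2MT}{\delta}.
\]
With Algorithm~\ref{alg:1}, the agent plays $\varnothing$ after round $T_0:=\max\{0,\lfloor T-U/\bmin\rfloor\}$. With Algorithm~\ref{alg:2}, each output is mixed with $\varnothing$ before rounding, so that it keeps weight $\theta_0:=\max\{0,1-U'/(\bmin T)\}$.

Both algorithms solve $\cO(T)$ linear programs. For explicitly listed finite action sets, the remaining work takes polynomially many arithmetic and sampling operations in expectation.

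\section{Bounding the Cumulative Costs}\label{sec:tech}

This section states the technical lemmas. Their proofs are in Appendix~\ref{app:tech}.

\subsection{Balancing Without Symmetry}

With budgets, dropping an $\epsilon$ fraction of the actions at random creates slack in every constraint. With general constraints it does not. A mean-zero cost stays mean-zero, and its sum still fluctuates by about $\sqrt T$. The dropped actions must therefore be chosen with care, since dropping one can help some constraints and hurt others.

\begin{lemma}\label{lem:step}
For every $\epsilon\in(0,1]$ there is a symmetric density $q_\epsilon$, vanishing outside $[-W_\epsilon,W_\epsilon]^d$, for which every balancing step has the following properties.
\begin{enumerate}[(a)]
\item A particle in $\{q_\epsilon>0\}$ remains in that set.
\item If $X\sim q_\epsilon$, each fixed $v\in\operatorname{supp}\nu$ is accepted with probability at least $1-\epsilon$.
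\item If $X\sim q_\epsilon$ and $v\sim\nu$ are independent, the new position has density $q_\epsilon$.
\end{enumerate}
\end{lemma}

The acceptance rule makes the law of $X+v$, given acceptance, the same for every $v$. Subtracting a fresh $v'$ then restores the density exactly, so no error accumulates over time. The vectors $v'$ are not real costs, but they have mean zero and average out over the particles.

\begin{lemma}\label{lem:resolve}
The outputs of Algorithm~\ref{alg:1} satisfy the following for every $t\in[T]$.
\begin{enumerate}[(a)]
\item For every fixed request sequence and $s\ge0$,
\[
\Prob\Big(\max_{i\in[d]}\sum_{r\le t}c_i(\gamma_r,\xi_r)>4W_\epsilon+s\Big)\le d\,e^{-s^2/8}.
\]
\item For a fixed multiset in uniformly random order, $\E f_t(\xi_t)\ge\big(1-\epsilon-\epsilon\sqrt{T/t}\big)\LP/T$.
\end{enumerate}
\end{lemma}

Part (b) uses Lemma~\ref{lem:step} twice. It shows that the particles stay stationary although the program changes in every round. It also shows that the program on $t$ random requests retains almost all of the optimal value, a step that usually relies on Slater's condition.

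\subsection{From Random Order to Real Time}

\begin{lemma}\label{lem:track}
Let $\epsilon\in(0,1/8)$. In the non-stationary setting, with probability at least $1-10(K+M)e^{-L}$, Algorithm~\ref{alg:2} has $w_k\in[1-4\epsilon,1]$ for all $k$, and
\[
\Big\|F\Big(\sum_{k}w_kz_k-(1-2\epsilon)\sum_kz^0_k\Big)\Big\|_\infty\le\frac{128\,\kappa L}{\epsilon}.
\]
\end{lemma}

Linear feedback keeps a sum of errors small when each error has mean zero given the directions processed \emph{after} it. A training request influences the policies of all higher slots. The training run can thus be tracked in decreasing order of slots, but real requests do not arrive in that order.

The intermediate plan resolves this conflict. It is built offline, in the right order. The samples $\gamma'_{j_k}$ that enter it affect only the scalar weights $\omega_k$, and never the real directions $z_k$. As a result, the plan can be tracked in any order. No union bound over policies is needed, which keeps the dependence on $M$ logarithmic for a given width.

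\section{Theoretical Results}\label{sec:results}

\subsection{Non-Stationary Setting}\label{sec:ns}

\begin{theorem}\label{thm:ns}
Let $\epsilon\in(0,1/8)$ and $\delta\in(0,1)$, and let the costs have width $\kappa$. Suppose that the requests are independent and that one sample of each round is given. Algorithm~\ref{alg:2}, run as in Section~\ref{sec:alg}, satisfies the budgets surely and attains
\[
\E\Rew\ge(1-8\epsilon)\,\E\LP-\frac{2U'}{\bmin}.
\]
Moreover, with probability at least $1-\delta$,
\[
V_T\le U'=\cO\Big(\frac{\kappa}{\epsilon}\log\frac{2MT}{\delta}\Big).
\]
\end{theorem}

The benchmark may violate the constraints by $\Omega(T)$ early on and compensate later, as in Example~\ref{ex:switch}. One sample is enough to follow such a plan. Intuitively, the training run sees a random order and is nearly optimal. A real request has the same distribution as the training request of its slot, so it earns the same expected reward. Lemma~\ref{lem:track} transfers the costs. The proof is in Appendix~\ref{app:upper}.

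\subsection{Stochastic and Adversarial Settings}\label{sec:bobw}

\begin{theorem}\label{thm:bobw}
Let $\epsilon\in(0,1/8)$ and $\delta\in(0,1)$, and let the costs have width $\kappa$. Algorithm~\ref{alg:1}, run as in Section~\ref{sec:round}, satisfies the budgets surely.
\begin{enumerate}[(a)]
\item For every sequence fixed in advance, with probability at least $1-\delta$,
\[
V_T\le U\qquad\text{and}\qquad \Rew\ge\sum_{t\in[T]}\ell(\gamma_t)-U-\frac{2U}{\bmin}\ge\alpha\,\OPT-U-\frac{2U}{\bmin}.
\]
\item In the stochastic setting, $\E\Rew\ge(1-3\epsilon)\,\E\LP-4U/\bmin$.
\end{enumerate}
\end{theorem}

Part (a) also applies to stochastic inputs, by conditioning on the sequence. Its reward bound is the violation bound for the last coordinate of the extended cost, so the algorithm never tests which setting it faces. The benchmark $\sum_t\ell(\gamma_t)$ remains meaningful when $\rho=0$. The proof is in Appendix~\ref{app:upper}.

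\subsection{Lower Bounds}\label{sec:lb}

Write $V_T^+=\max\{V_T,0\}$. When $n=0$, the algorithm of Theorem~\ref{thm:bobw} does not depend on $\delta$. Integrating its tail bound gives $\E V_T^+=\cO(\kappa\log(2m)/\epsilon)$.

\begin{theorem}\label{thm:lb}
There is an absolute constant $c_0>0$ such that the following holds for $n=0$, $\epsilon\le c_0$ and $T\ge m\ln(2m)/\epsilon^2$. Suppose that an algorithm attains $\E\Rew\ge(1-\epsilon)\E\OPT$ on all i.i.d.\ inputs in one of the classes below. Then the corresponding bound holds on some input of that class.
\begin{enumerate}[(a)]
\item For $m\ge1/c_0$ and costs of Euclidean norm at most $\sqrt2$: \ $\E V_T^+\ge c_0\ln m/\epsilon$.
\item For $m\ge2$ and costs in $[-1,1]^m$: \ $\E V_T^+\ge c_0\sqrt m/\epsilon$.
\item For $m=2r$, any finite $\mathcal V\subset[-1,1]^r$, and costs in $\{\bm 0\}\cup\{\pm(v,-v):v\in\mathcal V\}$:
\[
\E V_T^+\ge \frac{c_0\,\kappa(\mathcal V)}{\epsilon\ln m}.
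\]
\end{enumerate}
Parts (b) and (c) hold even if the algorithm knows the distribution.
\end{theorem}

Part (a) matches Theorem~\ref{thm:bobw} up to a constant factor. In part (c), normalize $\mathcal V$ so that its largest entry has modulus one. These costs have width $\cO(\kappa(\mathcal V))$, so the optimal violation is $\kappa(\mathcal V)/\epsilon$ up to a factor $\cO(\log m)$ in either direction.

Samples do not help an algorithm that knows the distribution. Hence parts (b) and (c) also show that Theorem~\ref{thm:ns} is optimal for those classes up to logarithmic factors. The proofs are in Appendix~\ref{app:lower}.

\section{Discussion and Open Problems}

A void action is enough to obtain a ratio of $1-\epsilon$ under general constraints, with violation independent of the horizon for stochastic inputs, and logarithmic in it for independent inputs with one sample per round. For two-sided constraints, the price of cross-constraint compensation is the hereditary discrepancy of the costs, up to logarithmic factors.

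We do not know whether the factor $\log T$ in Theorem~\ref{thm:ns} is necessary. For costs in the cube, a factor $\log m$ separates Theorems~\ref{thm:bobw} and~\ref{thm:lb}. Our algorithms are also randomized and heavier than dual gradient descent, and it would be useful to match their guarantees with posted prices.

\appendix

\section{Preliminary Results}

A real variable $Y$ is \emph{$\sigma$-subgaussian} if $\E e^{\theta Y}\le e^{\theta^2\sigma^2/2}$ for all $\theta\in\R$. By H\"older's inequality, these parameters add under arbitrarily dependent sums. We use the following known result.

\begin{theorem}[\citealp{KRR}; in linear time, with $C_0=3$, \citealp{AA}]\label{thm:sign}
There are an absolute constant $C_0$ and a randomized online algorithm that assigns signs to any fixed sequence of vectors of Euclidean norm at most one, such that $\ip{u}{S}$ is $C_0\|u\|_2$-subgaussian for every signed prefix sum $S$ and every fixed $u$.
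\end{theorem}

We multiply all signs by one independent fair sign, so that each sign is marginally uniform.

\begin{lemma}\label{lem:round}
There is an online rule that, for any fixed sequence $(\gamma_t,\xi_t)_{t\in[T]}$, outputs actions $\widehat x_t$ with marginal laws $\xi_t$ such that, for each $t$, every coordinate of $\sum_{r\le t}(\bm c(\gamma_r,\widehat x_r)-\bm c(\gamma_r,\xi_r))$ is $(1+3C_0\kappa)$-subgaussian.
\end{lemma}

\begin{proof}
Let $J=\lceil\log_2T\rceil$. In round $t$, draw $2^J$ independent candidates from $\xi_t$. By Hoeffding's lemma, replacing each $\xi_t$ by the empirical distribution of its candidates creates a cumulative error that is $1$-subgaussian in each coordinate.

Keep $J$ independent copies of the signing algorithm across rounds. For $j=J,\dots,1$, pair the $2^j$ remaining candidates. For each pair $(x,x')$, feed $A^{-1}(\bm c(\gamma_t,x)-\bm c(\gamma_t,x'))$ to copy $j$. Retain $x$ if the sign is positive, and $x'$ otherwise. The last survivor is $\widehat x_t$.

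The inputs of copy $j$ are independent of its coins. Given the candidates and the higher levels, each remaining candidate therefore survives level $j$ with probability $1/2$. Hence $\widehat x_t\sim\xi_t$. Level $j$ changes the cumulative mean cost by $2^{-j}A$ times a signed prefix sum, and each coordinate of this change is $3C_0\kappa2^{-j}$-subgaussian. Summing over $j$ proves the claim.
\end{proof}

Our mixed actions never depend on the coins of the rounding rule, so Lemma~\ref{lem:round} applies conditionally on them and on the requests.

\begin{lemma}\label{lem:mart}
Let $Y_k\in[-1,1]$ be a finite adapted sequence, let $\E_k$ denote expectation given the past before step $k$, and put $S=\sum_k\E_kY_k^2$. For $\theta\in(0,1]$ and $L>0$,
\begin{align}
\Prob\Big(\Big|\sum_k(Y_k-\E_kY_k)\Big|>\theta S+L/\theta\Big)&\le2e^{-L},\label{eq:m1}\\
\Prob\Big(S>2\sum_kY_k^2+2L\Big)&\le e^{-L}.\label{eq:m2}
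\end{align}
\end{lemma}

\begin{proof}
Since $e^x\le1+x+x^2$ on $[-1,1]$, we have $\E_k\exp(\pm\theta(Y_k-\E_kY_k)-\theta^2\E_kY_k^2)\le1$. Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\E_k\exp(\frac12\E_kY_k^2-Y_k^2)\le1$. Multiply over $k$ and apply Markov's inequality.
\end{proof}

\begin{lemma}\label{lem:unroll}
Let $\eta\in(0,1]$, $H_0=\bm0$ and $H_r=(I-\eta z_rz_r^\top)H_{r-1}+e_r$ for $r\in[N]$, where $\|z_r\|_2\le1$. For $\|u\|_2\le1$, define \emph{test vectors} by $u_N=u$ and $u_{r-1}=(I-\eta z_rz_r^\top)u_r$. Then $u_r$ depends only on $u,z_{r+1},\dots,z_N$, and
\[
\ip{u}{H_N}=\sum_{r\in[N]}\ip{u_r}{e_r},\qquad\|u_r\|_2\le1,\qquad\sum_{r\in[N]}\ip{u_r}{z_r}^2\le\frac1\eta .
\]
\end{lemma}

\begin{proof}
Telescope the identity $\ip{u_r}{H_r}=\ip{u_{r-1}}{H_{r-1}}+\ip{u_r}{e_r}$ and the inequality $\|u_{r-1}\|_2^2\le\|u_r\|_2^2-\eta\ip{u_r}{z_r}^2$.
\end{proof}

\section{Omitted Proofs of Section~\ref{sec:tech}}\label{app:tech}

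\begin{proof}[Proof of Lemma~\ref{lem:step}]
Let $\Lambda=\sqrt{2\ln(4d)}$ and $\sigma=3\Lambda/\epsilon$, and let $r_i\le3\kappa$ be the norm of row $i$ of $A$. Define the boxes
\[
\mathcal K^-=\{y:|y_i|\le\sigma\Lambda r_i\ \ \forall i\},\qquad
\mathcal K=\{y:|y_i|\le(\sigma\Lambda+1)r_i\ \ \forall i\}\subseteq[-W_\epsilon,W_\epsilon]^d .
\]
Let $Y=\sigma AZ$ for a standard Gaussian $Z$. We take $q=q_\epsilon$ to be the density of $Y$ conditioned on $\mathcal K$.

The acceptance probability is at most one, because $v$ is among the points in the minimum defining $q^\nu$. Acceptance requires $q(X+v-v')>0$ for every $v'\in\operatorname{supp}\nu$, which proves (a).

Let $X\sim q$ and fix $v$. On the event of acceptance, $X+v$ has sub-probability density $q^\nu$, whatever $v$ is. If $v\sim\nu$, the density after the step is therefore
\[
q(x)-\sum_v\nu(v)\,q^\nu(x+v)+\sum_{v'}\nu(v')\,q^\nu(x+v')=q(x).
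\]
This proves (c). It also shows that each $v$ is accepted with probability $\int q^\nu$.

It remains to bound this integral. Gaussian tail and density bounds give
\[
\Prob(Y\notin\mathcal K^-)\le2d\,e^{-\Lambda^2/2}=\frac12,\qquad
\Prob(Y\in\mathcal K\setminus\mathcal K^-)\le\frac{2d\,e^{-\Lambda^2/2}}{\sigma\sqrt{2\pi}}\le\frac1{4\sigma}.
\]
Write the atoms of $\nu$ as $Au_j$ with $\|u_j\|_2\le1$. If $y=\sigma Az\in\mathcal K^-$, then $y-Au_j\in\mathcal K$ and
\[
\frac{q(y-Au_j)}{q(y)}=\exp\Big(\frac{\ip{z}{u_j}}{\sigma}-\frac{\|u_j\|_2^2}{2\sigma^2}\Big)\ge1-\frac{|\ip{z}{u_j}|}{\sigma}-\frac1{2\sigma^2}.
\]
There are at most $d+1$ atoms, so $\E\max_j|\ip{Z}{u_j}|\le\sqrt{2\ln(2d+2)}\le\Lambda$. Conditioning on $\mathcal K$ at most doubles the expectation of a nonnegative variable. Hence
\[
\int q^\nu\ge1-\frac1{2\sigma}-\frac{2\Lambda}{\sigma}-\frac1{2\sigma^2}\ge1-\frac{3\Lambda}{\sigma}=1-\epsilon.\qedhere
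\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:resolve}]
For one particle, let $X_r$ be its position after round $r$, let $\chi_r$ indicate acceptance, and let $v'_r$ be its fresh draw. Then
\begin{equation}\label{eq:tele}
\sum_{r\le t}\chi_rv_r=X_t-X_0+\sum_{r\le t}\chi_rv'_r .
\end{equation}

\emph{Part (a).} Since $\bm c(\gamma_r,\xi^\circ(\gamma_r))\le\bm0$ and $\bar{\bm c}_r\le\tau_r\one$, we have $\bm c(\gamma_r,\xi_r)\le p_rv_r+\tau_r\one$. Also $\sum_r\tau_r\le2W_\epsilon$.

Averaging \eqref{eq:tele} over the $T$ particles gives $\sum_{r\le t}p_rv_r$ on the left. The displacements contribute at most $2W_\epsilon$ per coordinate, by Lemma~\ref{lem:step}(a). Each $v'_r$ has mean zero given everything drawn before it, including $\chi_r$. Each coordinate of the remaining term is thus a martingale with at most $T^2$ increments, each bounded by $2/T$. The Azuma--Hoeffding inequality and a union bound give (a).

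\emph{Part (b): stationarity.} We claim that, for every multiset $\mathcal S$ of $t$ requests presented in uniformly random order, each particle has $X_t\sim q_\epsilon$. This holds for $t=0$.

For $t\ge1$, condition on $\gamma_t$. The earlier requests are a uniformly random ordering of $\mathcal S\setminus\{\gamma_t\}$, so $X_{t-1}\sim q_\epsilon$ by induction. This is true for every value of $\gamma_t$. Hence $X_{t-1}$ is independent of $\gamma_t$, and therefore of $(\gamma_t,y_t,\nu_t)$.

The law $\mu_t$ and its splitting are determined by $\mathcal S$, and $\gamma_t\sim\widehat P_t$. It follows that $(\gamma_t,y_t)\sim\mu_t$, and that $v_t\sim\nu_t$ given $\nu_t$. Lemma~\ref{lem:step}(c) completes the induction. The same independence, Lemma~\ref{lem:step}(b) and the nonnegativity of rewards give
\begin{equation}\label{eq:rew}
\E[f_t(\xi_t)\mid\widehat P_t]\ge(1-\epsilon)\,\val(\widehat P_t,\tau_t).
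\end{equation}

\emph{Part (b): the sampled program.} Let $\epsilon_t=\epsilon\sqrt{T/t}$, so that $W_{\epsilon_t}=t\tau_t$. By \eqref{eq:rew}, it suffices to show
\begin{equation}\label{eq:sample}
\E\,\val(\widehat P_t,\tau_t)\ge(1-\epsilon_t)\,\LP/T .
\end{equation}
We may assume $\epsilon_t<1$. We first prove \eqref{eq:sample} for $t$ requests sampled \emph{with} replacement.

Split an optimizer of $\val(\widehat P_T,0)$, whose mean cost is $\bar{\bm c}\le\bm0$. Draw $t$ independent triples, each consisting of a component and a pair $(\gamma_r,y_r)$ from it. Offer the vectors $v_r=\bm c(\gamma_r,y_r)-\bar{\bm c}$ to one particle with density $q_{\epsilon_t}$. Let $\mathcal I$ be the collection of triples and put $\bar p_r=\E[\chi_r\mid\mathcal I]$.

Given $\mathcal I$, both $X_0$ and each $\chi_rv'_r$ have mean zero. So \eqref{eq:tele} gives
\[
\sum_{r\le t}\bar p_rv_r=\E[X_t\mid\mathcal I]\le t\tau_t\one .
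\]
Putting weight $\bar p_r$ on $y_r$ and the rest on $\xi^\circ(\gamma_r)$ is therefore feasible for the sampled program. By Lemma~\ref{lem:step}(b,c), $\E[\bar p_rf_{\gamma_r}(y_r)]=\E[\chi_rf_{\gamma_r}(y_r)]\ge(1-\epsilon_t)\LP/T$, as required.

We pass to sampling without replacement by the comparison of \citet{Hoe}. Draw $t$ indices with replacement, and extend the set of distinct indices uniformly to a set $S$ of size $t$. By symmetry, $S$ is uniform, and given $S$ each of its elements has expected multiplicity one. Concavity of $\val(\cdot,\tau_t)$ and Jensen's inequality give \eqref{eq:sample}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:track}]
All of $z^0_k,z'_k,z_k$ have Euclidean norm at most one. The two updates can be written as
\begin{align*}
D_{k-1}&=(I-\eta z'_kz_k'^\top)D_k+(1-2\epsilon)(z'_k-z^0_k),\\
H&\gets(I-\eta z_kz_k^\top)H+\omega_k(z_k)z_k-\omega_k(z'_k)z'_k .
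\end{align*}
These identities hold whether or not any clipping occurs. We use Lemma~\ref{lem:mart} with $\theta=\epsilon/16$, for which
\begin{equation}\label{eq:num}
2/\eta+2L\le4/\eta,\qquad 4\theta/\eta+L/\theta=32L/\epsilon .
\end{equation}

\emph{Step 1: the plan.} Let $\mathcal F_k$ be generated by the coins of Algorithm~\ref{alg:1} and by $(i_l,j_l,\gamma'_{i_l},\gamma'_{j_l})_{l\le k}$. The policy $\pi_l$ is $\mathcal F_{l-1}$-measurable. Given $\mathcal F_{l-1}$,
\begin{equation}\label{eq:same}
\gamma'_{i_l},\ \gamma'_{j_l}\ \text{and}\ \gamma_{j_l}\ \text{have the same law},
\end{equation}
namely the average of $\mathcal P_t$ over the indices not yet used.

Fix $k\ge0$ and an $\mathcal F_k$-measurable $u$ with $\|u\|_2\le1$. Lemma~\ref{lem:unroll} gives
\[
\ip{u}{D_k}=(1-2\epsilon)\sum_{l>k}\big(\ip{u_l}{z'_l}-\ip{u_l}{z^0_l}\big),\qquad\sum_{l>k}\ip{u_l}{z'_l}^2\le\frac1\eta .
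\]
The slots were processed in decreasing order, so $u_l$ depends only on $u,z'_{k+1},\dots,z'_{l-1}$. It is thus $\mathcal F_{l-1}$-measurable. By \eqref{eq:same}, the sequences $\ip{u_l}{z'_l}$ and $\ip{u_l}{z^0_l}$ have the same conditional means and the same sum $S$ of conditional second moments. Apply \eqref{eq:m2} to the first sequence and \eqref{eq:m1} to both. With \eqref{eq:num}, this gives
\begin{equation}\label{eq:D}
\Prob\big(|\ip{u}{D_k}|>64L/\epsilon\big)\le5e^{-L}.
\end{equation}

\emph{Step 2: the real rounds.} Condition on the coins of Algorithm~\ref{alg:1}, the whole ordering, and the training samples $\gamma'_{i_1},\dots,\gamma'_{i_K}$. The maps $\zeta_k$ and the vectors $z^0_k$ are now fixed. The $2K$ vectors $z_k,z'_k$ are independent, and $z_k$ and $z'_k$ have a common law $Q_k$. The function $\omega_k$ depends only on $(z'_l)_{l>k}$.

Fix $r\le K$. Let $\mathcal J$ be the set of the first $r$ slots in order of arrival, and let $H^{(r)}$ be the state after serving them. Let $u$ be either a fixed vector of norm at most one or the direction $z_k$ of the next slot to arrive. The test vectors $u_k$, $k\in\mathcal J$, of Lemma~\ref{lem:unroll} depend only on real directions that arrive after slot $k$. Put
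\[
\bar z_k=\int\omega_k(z)\,z\,Q_k(dz),\qquad S=\sum_{k\in\mathcal J}\int\ip{u_k}{z}^2\,Q_k(dz).
\]
Then $\ip{u}{H^{(r)}}=I_1-I_2$, where
\[
I_1=\sum_{k\in\mathcal J}\ip{u_k}{\omega_k(z_k)z_k-\bar z_k},\qquad
I_2=\sum_{k\in\mathcal J}\ip{u_k}{\omega_k(z'_k)z'_k-\bar z_k}.
\]
These sums are martingales in two different filtrations.
\begin{itemize}[leftmargin=0.5cm]
\item Condition on $u$ and on all $z'_k$, which fixes every $\omega_k$. Reveal $(z_k)_{k\in\mathcal J}$ in reverse order of arrival. Then $u_k$ is predictable. Since $0\le\omega_k\le1$, \eqref{eq:m1} gives $|I_1|\le\theta S+L/\theta$ except with probability $2e^{-L}$. Applied to $\ip{u_k}{z_k}$, \eqref{eq:m2} gives $S\le4/\eta$ except with probability $e^{-L}$.
\item Condition instead on all $z_k$, which fixes every $u_k$. Reveal $z'_K,\dots,z'_1$ in this order. Then $\omega_k$ is predictable, and \eqref{eq:m1} gives $|I_2|\le\theta S+L/\theta$ except with probability $2e^{-L}$.
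\end{itemize}
By \eqref{eq:num} and a union bound,
\begin{equation}\label{eq:H}
\Prob\big(|\ip{u}{H^{(r)}}|>64L/\epsilon\big)\le5e^{-L}.
\end{equation}

\emph{Step 3: conclusion.} Apply \eqref{eq:D} to $\ip{z'_k}{D_k}$ for each $k\in[K]$, and \eqref{eq:H} to each arriving direction. Apply them also to $D_0$ and $H^{(K)}$, with $u$ ranging over the rows of $F/\kappa$. All these bounds hold except with probability $10(K+M)e^{-L}$.

On this event every feedback term in the two recursions has modulus at most $64\eta L/\epsilon=\epsilon$. Hence $w_k\in[1-4\epsilon,1]$ and $\omega_k(z'_k)=1-2\epsilon-\eta\ip{D_k}{z'_k}$. Summing the updates gives
\[
\sum_kw_kz_k-(1-2\epsilon)\sum_kz^0_k=H^{(K)}+D_0 .
\]
Each coordinate of $FH^{(K)}$ and of $FD_0$ has modulus at most $64\kappa L/\epsilon$.
\end{proof}

\section{Omitted Proofs of Sections~\ref{sec:ns} and~\ref{sec:bobw}}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:ns}]
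If $\theta_0=0$, the agent always plays $\varnothing$ and $U'/\bmin\ge T$, so the claims are trivial. Assume $\theta_0>0$.

\emph{Costs.} Consider one copy of Algorithm~\ref{alg:2}. By Lemma~\ref{lem:resolve}(a), $F\sum_kz^0_k\le K\bm b+(4W_\epsilon+\sqrt{8L})\one$ except with probability $de^{-L}$. Combine this with Lemma~\ref{lem:track}, use $\bm b\ge\bm0$, and add the two copies. The outputs then have total cost at most
\[
T\bm b+2\big(4W_\epsilon+\sqrt{8L}+128\kappa L/\epsilon\big)\one\le T\bm b+\tfrac12U'\one .
\]
After scaling by $\theta_0$, each general cost is at most $U'/2$. The consumption of resource $j$ is at most $\theta_0\beta_jT+U'/2\le\beta_jT-U'/2$. By Lemma~\ref{lem:round}, rounding adds at most $U'/2$ to every coordinate, except with probability $de^{-L}$.

The total failure probability is at most $(20(K+M)+3d)e^{-L}\le\delta/T$. Outside this event, the budget safeguard is never used and $V_T\le U'$.

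\emph{Reward.} By \eqref{eq:same}, $\pi_k$ has the same expected reward on $\gamma_{j_k}$ as on $\gamma'_{i_k}$. Given the samples, $\gamma'_{i_1},\dots,\gamma'_{i_K}$ is the first half of a uniformly random ordering of them. The sample sequence has the same law as the real one. By Lemma~\ref{lem:resolve}(b), the policies of the two copies have total expected reward at least
\[
2\sum_{k\le K}\big(1-\epsilon-\epsilon\sqrt{T/k}\big)\frac{\E\LP}{T}\ge(1-\epsilon-2\sqrt2\epsilon)\,\E\LP\ge(1-4\epsilon)\,\E\LP .
\]
Each policy is used with weight at least $\theta_0(1-4\epsilon)$, and rounding preserves expectations. Since $\LP\le T$, the rounded actions earn at least $(1-8\epsilon)\E\LP-U'/\bmin$ in expectation. The safeguard costs nothing if $n=0$, and otherwise at most $T\cdot\delta/T\le U'/\bmin$ in expectation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bobw}]
Fix the request sequence and let $Z_t=\max_{i\in[d]}\sum_{r\le t}c_i(\gamma_r,\widehat x_r)$. Lemmas~\ref{lem:resolve}(a) and~\ref{lem:round} give an absolute constant $C_1\ge1$ with $\Prob(Z_t>4W_\epsilon+s)\le2d\exp(-s^2/(C_1\kappa)^2)$. For $C$ large enough, $U\ge4W_\epsilon+C_1\kappa\sqrt{\ln(2d/\delta)}$. Therefore
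\begin{equation}\label{eq:tail}
\Prob(Z_t>U+s)\le\delta\exp\big(-s^2/(C_1\kappa)^2\big)\qquad\text{for all }t\in[T],\ s\ge0 .
\end{equation}
Note that $T-T_0\le2U/\bmin$. We may assume $T_0\ge1$, as otherwise the bounds on $V_T$ and $\Rew$ are trivial.

\emph{Part (a).} With probability at least $1-\delta$ we have $Z_{T_0}\le U$. The consumption of resource $j$ up to round $T_0$ is then at most $\beta_jT_0+U\le\beta_jT$, so the safeguard is not used in these rounds. The first $m$ coordinates give $V_T\le U$. The last coordinate gives
\[
\Rew\ge\sum_{t\le T_0}\ell(\gamma_t)-U\ge\sum_{t\le T}\ell(\gamma_t)-U-2U/\bmin .
\]
Finally, as in \citet{CSCM}, put weight $\alpha$ on a maximizer of $f_t$ and weight $1-\alpha$ on an action with margin $\rho$. This mixture has $\bm a_t-\bm b\le(\alpha-(1-\alpha)\rho)\one=\bm0$. Hence $\ell(\gamma_t)\ge\alpha\max_xf_t(x)$, and $\sum_t\ell(\gamma_t)\ge\alpha\OPT$.

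\emph{Part (b).} Condition on the multiset and sum Lemma~\ref{lem:resolve}(b) over $t$. This gives $\E\sum_tf_t(\widehat x_t)\ge(1-3\epsilon)\LP$, which finishes the proof if $n=0$.

Otherwise, the safeguard overrides a round $t\le T_0$ only if $Z_t>\bmin(T-t)\ge U+\bmin(T_0-t)$. By \eqref{eq:tail}, the expected number of such rounds is at most
\[
\sum_{k\ge0}\exp\big(-\bmin^2k^2/(C_1\kappa)^2\big)\le1+C_1\kappa/\bmin\le2U/\bmin .
\]
Each of these rounds, and each round after $T_0$, loses at most one unit of reward.
\end{proof}

\section{Omitted Proofs of Section~\ref{sec:lb}}\label{app:lower}

A request type has \emph{rate} $\varrho$ if it occurs with probability $\varrho/T$ in each round. The remaining probability goes to a null type with zero reward and cost. The void action is always available.

\begin{proof}[Proof of Theorem~\ref{thm:lb}(a)]
Let $k=m-1$ and index the constraints by $0,\dots,k$. Put $\Delta=2^{13}\epsilon\le1/4$ and $N=16\ln k/\Delta^2$, so that $T\ge8kN$. Draw a hidden index $I$ uniformly from $[k]$. All expectations include this draw. Each non-null type has one non-void action:
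\begin{center}
\begin{tabular}{lcccc}
type & reward & cost & rate & count\\\hline
order & $1$ & $\frac1k\sum_{i\in[k]}e_i$ & $2kN$ & $O$\\
supply $i\in[k]\setminus\{I\}$ & $0$ & $-e_i$ & $N$ & $S_i$\\
supply $I$ & $0$ & $-e_I$ & $(1-2\Delta)N$ & $S_I$\\
supply $0$ & $0$ & $-e_0$ & $2\Delta N$ & $S_0$\\
transfer $i\in[k]$ & $0$ & $e_0-e_i$ & $\Delta N$ & $K_i$
\end{tabular}
\end{center}

\emph{The optimum.} Accept all supplies, $\min\{K_I,S_0\}$ transfers to $I$, and as many orders as feasibility allows. With $G=S_I+K_I$, this gives
\[
\OPT/k\ge G-(K_I-S_0)^+-(G-O/k)^+-\sum_{i\in[k]\setminus\{I\}}(G-S_i)^+ .
\]
Given $I$, each of the $k+1$ differences $Y$ is a sum of independent terms in $[-1,1]$, with total mean at most $-\Delta N$ and total second moment at most $2N$. For $\theta=\Delta/4$,
\[
\E Y^+\le\frac{\E e^{\theta Y}}{e\theta}\le\frac{e^{-\Delta^2N/8}}{e\theta}=\frac{4}{e\Delta k^2}.
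\]
Thus $\E\OPT/k\ge\E G-3/(k\Delta)$. Also $\E\OPT\le\E O=2kN$.

\emph{The algorithm.} Let $A_i$ be the number of accepted transfers to $i$. Constraints $I$ and $0$ give $\Rew/k\le S_I+A_I+V_T^+$ and $\sum_iA_i\le S_0+V_T^+$. The assumed ratio implies
\begin{equation}\label{eq:lb1}
\E V_T^+\ge\E[K_I-A_I]-2\epsilon N-3/(k\Delta).
\end{equation}
We may assume $\E V_T^+\le\Delta N$, since $\Delta N=\Omega(\ln k/\epsilon)$.

Fix the algorithm's coins in advance, and draw $t$ uniformly from the first $\lceil T/512\rceil$ rounds. Let $\mathcal L$ be the set of indices $i$ such that a transfer to $i$ would be accepted in round $t$, given the history. Put $u=\Prob(I\in\mathcal L)$ and $w=\E|\mathcal L|/k$. Then $kw\Delta N/512\le\E\sum_iA_i\le3\Delta N$, so $w\le1536/k$.

Let $\mathcal P_0$ be the distribution in which all supplies in $[k]$ have rate $N$. Its null type has rate at least $N$. For every value of $I$, the request distribution has $\chi^2$-divergence, and hence relative entropy, at most $8\Delta^2N/T=128\ln k/T$ from $\mathcal P_0$. The mutual information between $I$ and the history before round $t$ is therefore at most $\frac14\ln k$.

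The event $\{I\in\mathcal L\}$ has probability $u$ under the joint law, and probability $w$ when $I$ is resampled independently. By data processing, $u\ln(1/w)\le\frac14\ln k+\ln2$. Hence $u\le1/2$ for large $k$, and $\E[K_I-A_I]\ge\Delta N/1024$.

For large $k$, each of the last two terms in \eqref{eq:lb1} is at most $\Delta N/4096$. So $\E V_T^+\ge\Delta N/2048=\Omega(\ln m/\epsilon)$, and this holds for some fixed value of $I$.
\end{proof}

The other two parts follow from the next lemma. It uses a rare request type whose value is known only in hindsight, as in the multisecretary lower bound of \citet{AG}.

\begin{lemma}\label{lem:lb}
Let $v_1,\dots,v_k\in[-1,1]^r$ satisfy $\|\sum_iy_iv_i\|_\infty\ge(\lambda/k)\|y\|_1$ for all $y\in\R^k$. Let $\epsilon$ be below an absolute constant and let $T\ge k/\epsilon^2$. There is a request distribution with costs in $\{\bm0\}\cup\{\pm(v_i,-v_i):i\in[k]\}$ on which $\E\Rew\ge(1-\epsilon)\E\OPT$ implies $\E V_T\ge\lambda/(10^4\epsilon)$.
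\end{lemma}

\begin{proof}
Let $\sqrt N=1/(100\epsilon)$. For each $i$ there are two \emph{rigid} types, each with rate $N/2$ and reward $1$, with costs $(v_i,-v_i)$ and $-(v_i,-v_i)$. There is also a \emph{flexible} type with rate $\sqrt N/10$ and reward $0$, which offers both costs. Let $N_i$ be the number of rigid requests of class $i$, let $D_i$ be the sum of their signs, and let $K_i$ be the number of flexible ones.

Offline, flexible requests cancel up to $K_i$ units of the imbalance, and the rest is rejected. Hence
\[
\OPT\ge\sum_i\big(N_i-|D_i|+\min\{K_i,|D_i|\}\big).
\]
By the Berry--Esseen theorem, $\Prob(|D_i|\ge\sqrt N/10)\ge0.92-\cO(N^{-1/2})$, uniformly in $T$. Also $\E|K_i-\sqrt N/10|\le N^{1/4}$. For large $N$ we get $\E\min\{K_i,|D_i|\}\ge0.091\sqrt N$.

Online, let $y_i$ be the sum of the signs of all actions taken in class $i$. Let $\phi_i$ be the part of this sum due to flexible requests, and let $s_i=\operatorname{sign}(D_i)$. A rigid request with sign $\sigma$ has reward $(1-s_i\sigma)+s_i\sigma$, and $1-s_i\sigma\ge0$. Therefore
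\[
\Rew\le\sum_i\big(N_i-|D_i|+|y_i|-s_i\phi_i\big).
\]

Condition on round $t$ being flexible of class $i$. Then $s_i$ is a symmetric, mean-zero function of the other $T-1$ i.i.d.\ requests. In its Hoeffding decomposition, conditioning on $t-1$ of them retains a fraction $\binom{t-1}{j}/\binom{T-1}{j}\le\frac{t-1}{T-1}$ of the variance of each order $j\ge1$. The sign chosen in round $t$ depends only on the past, so its expected product with $s_i$ has modulus at most $\sqrt{(t-1)/(T-1)}$. The average of this bound over $t$ is at most $1/\sqrt2$. Hence $\E[-s_i\phi_i]\le0.071\sqrt N$.

Combining the two estimates, $\E[\OPT-\Rew]\ge k\sqrt N/50-\E\|y\|_1$. The left side is at most $\epsilon kN=k\sqrt N/100$. Finally, $V_T=\|\sum_iy_iv_i\|_\infty\ge(\lambda/k)\|y\|_1$, so $\E V_T\ge\lambda\sqrt N/100$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}(b,c)]
For (b), let $k$ be the largest power of two with $2k\le m$, and let $v_1,\dots,v_k$ be the columns of a Hadamard matrix. Then $\|\sum_iy_iv_i\|_\infty\ge\|y\|_2\ge\|y\|_1/\sqrt k$. Apply Lemma~\ref{lem:lb} with $\lambda=\sqrt k$, giving zero cost to the unused constraints.

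For (c), we use the spectral lower bound of \citet[Section~4]{NT}. It provides a matrix $V$ whose $k\le r$ columns lie in $\mathcal V$, and a nonnegative diagonal matrix $P$ of trace one, such that
\[
\lambda:=\sqrt k\,\sigma_{\min}(P^{1/2}V)=\Omega\big(\kappa(\mathcal V)/\log2r\big).
\]
Then $\|Vy\|_\infty\ge\|P^{1/2}Vy\|_2\ge\lambda\|y\|_2/\sqrt k\ge(\lambda/k)\|y\|_1$, and Lemma~\ref{lem:lb} applies.
\end{proof}

\end{document}
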